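\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\HH}{\mathcal H}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathbf G}
\newcommand{\WW}{\boldsymbol{\mathcal W}}
\newcommand{\TI}{\mathbb T_{\mathcal I}}
\newcommand{\ind}{1_{\{\rho<t\}}}
\newcommand{\skp}[1]{\langle #1\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dpt}{depth}

\title{$\HH$-matrix approximants to the inverse of $hp$-BEM matrices:\\
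degree-explicit rank bounds for the hyper-singular operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Galerkin matrices of the hyper-singular integral operator of the Laplacian on the
connected boundary of a Lipschitz polygon ($d=2$) or polyhedron ($d=3$). The mesh is simplicial
and shape regular, but need not be quasiuniform. The polynomial degrees vary arbitrarily between
$1$ and $p$, and the basis is locally linearly independent. We prove that admissible blocks of the
inverse can be approximated to accuracy $e^{-L}$, relative to the norm of the inverse, with rank
$O(L)$ for $d=2$ and $O(L^2+pL)$ for $d=3$. The constants depend only on the domain, the shape
regularity, and the admissibility parameter. Thus the error for block rank $r$ decays like
$\exp(-br^{1/(d-1)})$ with $b$ independent of the degrees, for all $r$ if $d=2$ and for $r\ge p^2$
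if $d=3$. The exponent $1/(d-1)$ in the block estimate is optimal. The proof uses piecewise
rational cut-off functions, which localize discrete functions below the element scale.
\end{abstract}

\section{Introduction}

The matrices of the boundary element method (BEM) are dense. The format of $\HH$-matrices
\cite{Hac} compresses them by storing the blocks that belong to well-separated parts of the
boundary as matrices of small rank $r$. It also offers an approximate inversion. For this to be
useful, the exact inverse has to be close to an $\HH$-matrix, and one wants to know how the
required rank depends on the accuracy and on the discretization. In the $p$- and $hp$-versions
of the method, the polynomial degree grows with the accuracy, so that the dependence on the degree
is as important as the dependence on the mesh.

For finite element matrices, the question was treated in \cite{BH,Boe} up to the discretization
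error and in \cite{FMP15} without this limitation. Faustmann, Melenk, and Praetorius then covered
the simple-layer operator \cite{FMP16} and the hyper-singular operator \cite{FMP17}. The latter
paper is our starting point. For $N$ unknowns on the boundary of a domain in $\R^d$, its main
theorem bounds the absolute error by
\begin{equation}\label{eq:old}
C\,C_{\rm sp}\dpt(\TI)\,N^{(2d-1)/(2d-2)}\exp(-br^{1/(d+1)}),
\end{equation}
where $C_{\rm sp}$ and $\dpt(\TI)$ describe the block structure. The mesh is quasiuniform, the
degree $p$ is fixed, and $C$ and $b$ depend on $p$ in an unspecified way. We know of no later
bound for inverse BEM matrices that is explicit in $p$. For finite elements of uniform degree on
shape regular meshes, Angleitner, Faustmann, and Melenk \cite{AFM} obtained the rate
$\exp(-br^{1/(d+1)}p^{-2-d(d+1)/4})$. For local solutions of elliptic differential equations, the
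exponent $1/(d+1)$ was raised to $1/d$ by Ma \cite{Ma} and, on the continuous level, to $1/(d-1)$
by Jin \cite{Jin} and by Hauck, Ma, and Peterseim \cite{HMP}.

Theorem~\ref{th:main} replaces \eqref{eq:old} by the bound
\[
C\,C_{\rm sp}\dpt(\TI)\times
\begin{cases}\exp(-br),&d=2,\\ \exp(-b\min\{r^{1/2},r/p\}),&d=3,\end{cases}
\]
for the relative error. It holds for all shape regular simplicial meshes, all degree distributions
with maximum $p$, and all locally linearly independent bases, with $C$ and $b$ independent of $N$
and of the degrees. On polygons, the degrees do not enter the rank at all. On polyhedra, blockwise
accuracy $e^{-L}$ is reached with rank $O(L^2+pL)$. Degrees up to the order of $L$ therefore
require the same order of rank as piecewise linear functions. The decay $\exp(-br^{1/2})$ is the
one seen in the experiments of \cite{FMP17}.

As in \cite{FMP17}, we derive a Caccioppoli inequality for the double-layer potential of the
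Galerkin solution. To gain a factor $e^{-ck}$, one has to cut off discrete functions across layers
that are $k$ times thinner than the gap between two clusters. Elements that are wider than these
layers are usually handled by counting all their unknowns or by inverse estimates, and both lose
powers of $p$. The new idea is to use on such elements a \emph{rational} cut-off function. Its
product with a polynomial is again a polynomial if the latter is divisible by the denominator, and
divisibility amounts to few linear conditions. That rational functions resolve steps well is
classical; see \cite{BT} for its use in bounding singular values of structured matrices. Two
further tools are taken from the literature. On small elements we use the bubble transform of Falk
and Winther \cite{FW}, for which Li and Zheng \cite{LZ} have given a variable-degree version. The
layers are combined by the determinant argument of Li and Wang \cite{LW}, as in \cite{Jin,HMP}.
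We use it with exponential weights, because rational cut-off functions have tails.

Section~\ref{sec:main} states the main result. Section~\ref{sec:pot} contains the analysis of the
potential, and Section~\ref{sec:mat} turns it into matrix estimates. The stabilized formulation is
treated in Section~\ref{sec:stab}. Section~\ref{sec:low} shows that the exponent $1/(d-1)$ in the
block estimate is optimal. We do not know whether the term $pL$ is necessary for $d=3$, and we do
not consider anisotropic meshes or Cholesky factors.

Except in Remark~\ref{rem:comp} and Section~\ref{sec:low}, all constants, including those hidden in
$\lesssim$ and $\simeq$, depend only on $\Omega$, the shape regularity constant $\gamma$, and the
admissibility parameter $\eta$.

\section{Main result}\label{sec:main}
\subsection{Notation and setting}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polygon or polyhedron with connected
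boundary $\Gamma$. Put $\Omega^-=\Omega$ and $\Omega^+=\R^d\setminus\overline\Omega$. We write
$[v]$ for the exterior minus the interior trace of $v$. Volume gradients are taken on
$\R^d\setminus\Gamma$, and integrals without a domain extend over this set. Let $\widetilde K$ be
the double-layer potential of the Laplacian and
$W=-\partial_n\widetilde K:H^{1/2}(\Gamma)\to H^{-1/2}(\Gamma)$ the hyper-singular operator. It is
symmetric, annihilates constants, and is elliptic on functions with mean zero. For
$u=\widetilde K\phi$, the jump relations and Green's formula give (see \cite{SS,Ste})
\begin{equation}\label{eq:green}
[u]=\phi,\qquad |\phi|_W^2:=\skp{W\phi,\phi}=\int|\nabla u|^2,\qquad
\skp{W\phi,[v]}=\int\nabla u\cdot\nabla v
\end{equation}
for all $v\in H^1(\R^d\setminus\Gamma)$ with bounded support. The choice $\phi=[v]$ shows
\begin{equation}\label{eq:min}
|[v]|_W\le\|\nabla v\|_{L^2(\R^d\setminus\Gamma)}.
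\end{equation}

Let $\T$ be a conforming mesh of $\Gamma$ of closed segments or triangles $T$ with diameters $h_T$.
We assume $\gamma$-shape regularity: $h_T\le\gamma h_{T'}$ for neighboring elements if $d=2$, and
$h_T\le\gamma|T|^{1/2}$ if $d=3$. A \emph{simplex} $S$ is a vertex, an edge, or an element of $\T$.
Its patch $\omega_S$ is the union of the elements containing $S$, and $h_S$ is their largest
diameter. The hat function of a vertex $z$ is $\lambda_z$. Each patch consists of boundedly many
elements of comparable size, and the intrinsic and the Euclidean distance on $\Gamma$ are
equivalent. Hence $\sum_zh_z\lambda_z$ has a Lipschitz constant $\lesssim1$, which implies
\begin{equation}\label{eq:mesh}
h_T\lesssim h_{T'}+\dist(T,T')\qquad\text{for all }T,T'\in\T.
\end{equation}

For arbitrary degrees $1\le p_T\le p$, let
\[
X=\{\phi\in C(\Gamma):\ \phi|_T\in P_{p_T}(T)\text{ for all }T\in\T\},
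\]
where $P_q$ denotes the polynomials of total degree at most $q$, and $P_q=\{0\}$ for $q<0$. Let
$(\psi_i)_{i\in\mathcal I}$, $\mathcal I=\{1,\dots,N\}$, be a basis of $X$. We assume only that it
is \emph{locally linearly independent} in the following sense:
\begin{equation}\label{eq:basis}
\text{if $\textstyle\sum_jx_j\psi_j$ vanishes on $\supp\psi_i$, then $x_i=0$.}
\end{equation}
The usual nodal and hierarchical bases have this property, with any scaling. It also follows from
the existence of local dual functionals, which is used in \cite{FMP17}.

Let $\mathbf W_{ij}=\skp{W\psi_j,\psi_i}$ and $\mathbf B_i=\skp{\psi_i,1}$. The Galerkin method
with the constraint of mean zero has an invertible matrix $\WW$, and we study the leading block
$\G$ of its inverse:
\[
\WW=\begin{pmatrix}\mathbf W&\mathbf B\\ \mathbf B^T&0\end{pmatrix},\qquad
\G=\WW^{-1}|_{\mathcal I\times\mathcal I}.
\]
If $\mathbf e$ is the coefficient vector of the constant $1$, then $\mathbf W\mathbf e=0$ and
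$\mathbf B^T\mathbf e=|\Gamma|$. Therefore
\begin{equation}\label{eq:G}
\mathbf W\G=\mathbf I-|\Gamma|^{-1}\mathbf B\mathbf e^T,\qquad \mathbf B^T\G=0 .
\end{equation}
In particular, $\G=\G\mathbf W\G$ is symmetric and positive semidefinite.

\subsection{Approximation of $\WW^{-1}$ by blockwise low-rank matrices}

\begin{definition}[admissibility]
A \emph{cluster} is a nonempty set $\tau\subset\mathcal I$. We put
$\Gamma_\tau=\bigcup_{i\in\tau}\supp\psi_i$, which is a union of elements. For $\eta>0$, a pair of
clusters $(\tau,\sigma)$ is \emph{$\eta$-admissible} if
\[
\min\{\diam\Gamma_\tau,\diam\Gamma_\sigma\}\le\eta\dist(\Gamma_\tau,\Gamma_\sigma).
\]
\end{definition}

Every pair that satisfies the bounding box condition of \cite{FMP17} is admissible in this sense.

\begin{definition}[block structure]
A \emph{cluster tree} $\TI$ arises from $\mathcal I$ by repeatedly splitting clusters into two
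disjoint clusters. Its largest level is $\dpt(\TI)$, the root having level $0$. Let
$P\subset\TI\times\TI$ be a partition of $\mathcal I\times\mathcal I$, and let the \emph{far field}
$P_{\rm far}\subset P$ consist of $\eta$-admissible pairs. The \emph{sparsity constant}
$C_{\rm sp}$ is the largest number of pairs in $P_{\rm far}$ that have the same first or the same
second component. A matrix has \emph{blockwise rank $r$} if all its blocks in $P_{\rm far}$ have
rank at most $r$.
\end{definition}

We abbreviate
\[
\Lambda(r,p)=\min\Big\{r^{1/(d-1)},\frac r{p^{d-2}}\Big\}
=\begin{cases}r,&d=2,\\ \min\{r^{1/2},r/p\},&d=3.\end{cases}
\]

\begin{theorem}\label{th:main}
There are $C,b>0$, depending only on $\Omega$, $\gamma$, and $\eta$, such that the following holds
for every $\gamma$-shape regular mesh, all degrees $1\le p_T\le p$, every basis with
\eqref{eq:basis}, and every block structure as above. For each $r\in\N$, there is a matrix
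$\G_\HH$ of blockwise rank $r$ with
\[
\|\G-\G_\HH\|_2\le C\,C_{\rm sp}\dpt(\TI)\,e^{-b\Lambda(r,p)}\,\|\G\|_2 .
\]
\end{theorem}

\begin{remark}[rank for a given accuracy]
Let $L=\log(2+C_{\rm sp}\dpt(\TI)/\varepsilon)$. Relative accuracy $\varepsilon$ is reached with
$r\lesssim L$ for $d=2$ and with $r\lesssim L^2+pL$ for $d=3$. Appending the exact last row and
column gives an approximation of $\WW^{-1}$ with the same error.
\end{remark}

\begin{remark}[quasiuniform meshes and fixed degree]\label{rem:comp}
In \cite{FMP17}, the mesh has width $h\simeq N^{-1/(d-1)}$, and the basis satisfies
\begin{equation}\label{eq:stable}
\textstyle\|\sum_jx_j\psi_j\|_{L^2(\Gamma)}\simeq h^{(d-1)/2}\|\mathbf x\|_2 .
\end{equation}
The ellipticity of $W$ then gives
$h^{d-1}\|\G\mathbf f\|_2^2\lesssim\mathbf f^T\G\mathbf f$, so that
$\|\G\|_2\lesssim h^{1-d}\simeq N$. Our absolute error is thus of order
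$C_{\rm sp}\dpt(\TI)N\exp(-br^{1/(d-1)})$, which improves \eqref{eq:old} in this case as well.
\end{remark}

\section{Approximation of the potential}\label{sec:pot}

In this section, $\tau$ and $\sigma$ are clusters with
$\diam\Gamma_\tau\le\eta\dist(\Gamma_\tau,\Gamma_\sigma)$. Galerkin solutions for compatible data
on $\Gamma_\sigma$ belong to
\[
Z=\{\phi\in X:\ \skp{\phi,1}=0,\ \ \skp{W\phi,\psi}=0
\text{ for all $\psi\in X$ with $\psi|_{\Gamma_\sigma}=0$}\}.
\]
We show that, after imposing few linear conditions, these functions are exponentially small on
$\Gamma_\tau$.

\begin{theorem}\label{th:fun}
There is $c>0$ such that, for each $k\in\N$, the space $Z$ has a subspace $Z_k$ of codimension
$\lesssim k^{d-1}+p^{d-2}k$ with the following property. For every $\phi\in Z_k$, there is
$\widetilde\phi\in X$ with
\[
\widetilde\phi=\phi\ \text{ on }\Gamma_\tau,\qquad |\widetilde\phi|_W\lesssim e^{-ck}|\phi|_W .
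\]
\end{theorem}

The proof concludes this section. It rests on the discrete cut-off of
Proposition~\ref{prop:cut}. Lemmas~\ref{lem:bubble} and \ref{lem:lift} prepare this cut-off on
small elements, Lemma~\ref{lem:poinc} controls the lower order terms, and Lemma~\ref{lem:rat}
deals with large elements.

Let $\widehat\omega_S$ be the patch $\omega_S$ enlarged by two layers of elements. The first lemma
is the bubble transform of \cite{FW}, with averages over one selected element (cf.~\cite{LZ}). We
include a proof because we need it on a surface and with uniform constants.

\begin{lemma}\label{lem:bubble}
There are linear operators $\B_S$ on $L^2(\Gamma)$, one for each simplex, with
$\sum_S\B_S={\rm id}$ and the following properties.
\begin{enumerate}[(i)]
\item $\B_Sw$ is supported in $\omega_S$ and depends only on $w|_{\widehat\omega_S}$.
\item If $w$ is Lipschitz and $w|_T\in P_{p_T}(T)$ for all $T\subset\widehat\omega_S$, then
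$\B_Sw\in X$.
\item $\|\B_Sw\|_{L^2(\Gamma)}\lesssim\|w\|_{L^2(\Gamma)}$ and
$\|\B_Sw\|_{H^1(\Gamma)}\lesssim\|w\|_{H^1(\Gamma)}+h_S^{-1}\|w\|_{L^2(\Gamma)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By density, it suffices to consider Lipschitz functions $w$.

\emph{Step 1: Construction.} For a vertex or, if $d=3$, an edge $S$, fix an element $T_S\supset S$
of smallest degree. For a possibly empty set $R$ of vertices of $S$, put
$\beta_R=1-\sum_{z\in R}\lambda_z$ and
\[
A_{S,R}w(x)=\frac1{|T_S|}\int_{T_S}w\Big(\sum_{z\in R}\lambda_z(x)z+\beta_R(x)y\Big)\,ds_y,
\qquad x\in\omega_S .
\]
We identify a simplex with its set of vertices. Each $\B_Sw$ is defined on $\omega_S$ and extended
by zero. For vertices, let
\[
\B_zw=A_{z,z}w-\beta_zA_{z,\emptyset}w,\qquad w_1=w-\sum_z\B_zw .
\]
The function $\B_zw$ vanishes where $\lambda_z=0$ and equals $w(z)$ at $z$. Hence $w_1$ is
Lipschitz and vanishes at all vertices. If $d=3$ and $e$ is an edge with end points $z,z'$, let
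\[
\B_ew=A_{e,e}w_1-\frac{\beta_e}{\beta_z}A_{e,z}w_1-\frac{\beta_e}{\beta_{z'}}A_{e,z'}w_1
+\beta_eA_{e,\emptyset}w_1 .
\]
We have $0\le\beta_e/\beta_z\le1$ and $|\nabla(\beta_e/\beta_z)|\lesssim(h_e\beta_z)^{-1}$. Since
$A_{e,z}w_1=O(\beta_z)$, the function $\B_ew$ is Lipschitz. It equals $w_1$ on $e$, and its terms
cancel in pairs where $\lambda_z=0$ or $\lambda_{z'}=0$. Finally, on an element $T$, let
$\B_Tw=w_1-\sum_{e\subset T}\B_ew$, the sum being omitted for $d=2$. This function vanishes on
$\partial T$. Now $\sum_S\B_Sw=w$ and (i) are clear.

\emph{Step 2: Polynomials.} If $w|_{T_S}\in P_q$, then $A_{S,R}w$ is a polynomial of degree at most
$q$ in the variables $\lambda_z$, $z\in R$. Moreover, if $w_1|_{T_e}$ is a polynomial, then
$A_{e,z}w_1$ is divisible by $\beta_z$, because $w_1(z)=0$. As $p_{T_S}\le p_T$ for all
$T\subset\omega_S$, assertion (ii) follows successively for vertices, edges, and elements.

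\emph{Step 3: Bounds.} We work near a fixed simplex, where all mesh sizes are comparable to one
number $h$. Let $\M$ be the Hardy--Littlewood maximal operator of $\Gamma$, which is bounded on
$L^2(\Gamma)$. For $\beta_R(x)>0$, the value $A_{S,R}w(x)$ is the mean of $w$ over a copy of $T_S$
that is scaled by $\beta_R(x)$ and lies within distance $2h_S\beta_R(x)$ of $x$. Therefore, almost
everywhere on $\omega_S$,
\begin{equation}\label{eq:max}
|A_{S,R}w|\lesssim\M w,\qquad|\nabla A_{S,R}w|\lesssim\M|\nabla w|,\qquad
|w-A_{S,R}w|\lesssim h\beta_R\,\M|\nabla w| .
\end{equation}
The second bound follows by differentiating under the integral. The third follows by summing the
$L^1$-Poincar\'e inequality over dyadic surface balls around $x$, see \cite[Sect.~3]{HK}.

Put $g=\M|\nabla w|+h^{-1}\M w$. Then $|\B_zw|+|w_1|\lesssim\M w$ and
$|\nabla\B_zw|+|\nabla w_1|\lesssim g$. We can write $\B_zw=f(\lambda_z)$ with $f(0)=0$ and
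$|f'|\lesssim|T_z|^{-1}\int_{T_z}(h|\nabla w|+|w|)$ on $[0,1/2]$. Together with
$|\B_zw|\lesssim hg$, this gives $|\B_zw|\lesssim h\lambda_zg$. Since $\lambda_{z'}\le\beta_z$ for
$z'\ne z$, we obtain
\[
|w_1|\le|w-A_{z,z}w|+\beta_z|A_{z,\emptyset}w|+\sum_{z'\ne z}|\B_{z'}w|\lesssim h\beta_zg
\qquad\text{on }\omega_z .
\]
On the set over which $A_{e,z}w_1(x)$ averages, $\beta_z$ is at most $\beta_z(x)$. Hence
$|A_{e,z}w_1|\lesssim h\beta_z\M g$. With \eqref{eq:max}, applied to $w_1$ on $T_e$, we conclude
$|\B_ew|\lesssim\M\M w$ and $|\nabla\B_ew|\lesssim\M g$. Taking $L^2$-norms proves (iii) for
vertices and edges, and the triangle inequality gives it for elements.
\end{proof}

Let $U_S=\{x\in\R^d:\dist(x,\widehat\omega_S)<\theta h_S\}$ with $0<\theta\le1$. If $U_S$ meets
$U_{S'}$ and $h_{S'}\le h_S$, then \eqref{eq:mesh} gives $h_S\lesssim h_{S'}+\theta h_S$. We fix
$\theta$ so small that this implies $h_S\simeq h_{S'}$. A comparison of surface measures then shows
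that the sets $U_S$ have bounded overlap.

\begin{lemma}\label{lem:lift}
Let $y$ be of class $H^1$ on bounded parts of $\Omega^\pm$. For each simplex $S$, there is
$v_S\in H^1(\R^d\setminus\Gamma)$ that vanishes outside $U_S$ and satisfies
\[
[v_S]=\B_S[y],\qquad
\|\nabla v_S\|_{L^2(U_S)}\lesssim\|\nabla y\|_{L^2(U_S)}+h_S^{-1}\|y\|_{L^2(U_S)} .
\]
\end{lemma}

\begin{proof}
Put $h=h_S$ and $\|w\|_*^2=\|w\|_{H^{1/2}(\Gamma)}^2+h^{-1}\|w\|_{L^2(\Gamma)}^2$. By
Lemma~\ref{lem:bubble}(iii), the $K$-functional of the pair $(L^2(\Gamma),H^1(\Gamma))$ satisfies
\[
\mathsf K(s,\B_Sw)\lesssim\mathsf K(s,w)+\min\{1,s/h\}\|w\|_{L^2(\Gamma)} .
\]
Squaring and integrating against $s^{-2}ds$ yields $\|\B_Sw\|_*\lesssim\|w\|_*$.

Let $0\le\zeta\le1$ equal $1$ on $\widehat\omega_S$ and $0$ outside $U_S$, with
$|\nabla\zeta|\lesssim1/h$. For $w=[\zeta y]$, we have $\B_Sw=\B_S[y]$. The trace theorem and the
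multiplicative trace inequality give
$\|w\|_*\lesssim\|\nabla y\|_{L^2(U_S)}+h^{-1}\|y\|_{L^2(U_S)}$. Choose $g\in H^1(\Omega)$ with
trace $-\B_Sw$ and $\|g\|_{H^1(\Omega)}\lesssim\|\B_Sw\|_{H^{1/2}(\Gamma)}$, and extend it by zero.
Integration transversal to $\Gamma$ in Lipschitz charts gives the standard estimate
\[
\|g\|^2_{L^2(\{x\in\Omega:\,\dist(x,\Gamma)<h\})}\lesssim
h\|\B_Sw\|_{L^2(\Gamma)}^2+h^2\|\nabla g\|_{L^2(\Omega)}^2\lesssim h^2\|\B_Sw\|_*^2 .
\]
Thus $v_S=\zeta g$ has the asserted properties.
\end{proof}

Next we introduce the layers. Since $\Omega^\pm$ are Lipschitz, there are $s_0>0$ and $\kappa\ge1$,
depending only on $\Omega$, such that every cube $Q$ of side $s\le s_0$ and its concentric dilate
$\kappa Q$ satisfy
\begin{equation}\label{eq:poinc}
\|u\|_{L^2(Q)}\lesssim s\|\nabla u\|_{L^2(\kappa Q)}\qquad\text{if }
\int_{Q\cap\Omega^+}u=\int_{Q\cap\Omega^-}u=0 .
\end{equation}
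Indeed, if $Q$ meets $\Gamma$, apply the Poincar\'e inequality to the two halves of a Lipschitz
cylinder between $Q$ and $\kappa Q$.

Let $D=\dist(\Gamma_\tau,\Gamma_\sigma)$ and $\delta=c_0D$. On $\Gamma$, let $\rho$ be the piecewise
affine nodal interpolant of $c_0\min\{D,\dist(\cdot,\Gamma_\tau)\}$. We fix
$c_0=c_0(\Omega,\gamma)$ so small that $\rho$ is $1$-Lipschitz and $\delta\le s_0$. We extend
$\rho$ by $\rho(x)=\min\{\delta,\min_{y\in\Gamma}(\rho(y)+|x-y|)\}$. Then
\[
\rho:\R^d\to[0,\delta]\text{ is $1$-Lipschitz and affine on each element},\qquad
\rho|_{\Gamma_\tau}=0,\qquad\rho|_{\Gamma_\sigma}=\delta .
\]
A vertex patch that meets $\{\rho<\delta\}$ has distance less than $D$ from $\Gamma_\tau$. By
\eqref{eq:mesh} and admissibility, its diameter is $\lesssim\delta$. Hence there is a ball $B$ of
radius $\simeq\delta$ that contains all these patches and the $\delta$-neighborhood of
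$\{\rho<\delta\}$. We put
\[
\ell=\delta/k,\qquad J=[\delta/4,3\delta/4],\qquad
\mu_t=e^{-|\rho-t|/\ell}\quad(t\in J),\qquad\nu=3+\kappa\sqrt d .
\]
In the next three statements, $k\ge k_0$ with a sufficiently large constant $k_0>12$. We say that
subspaces $X_t\subset X$, $t\in J$, have \emph{mean codimension at most $\overline m$} if their
codimensions are bounded by a step function $m(t)$ whose mean over $J$ is at most $\overline m$.

\begin{lemma}\label{lem:poinc}
There are subspaces $X_t'\subset X$ of mean codimension $\lesssim k^{d-1}$ such that
$u=\widetilde K\phi$ satisfies
\[
\ell^{-2}\int_B\mu_t^\nu u^2\lesssim\int\mu_t|\nabla u|^2\qquad\text{for all }\phi\in X_t' .
\]
\end{lemma}

\begin{proof}
Let $\ell_j=2^j\ell$. Split $B$ into $A_0=\{x\in B:|\rho-t|<2\ell\}$ and
$A_j=\{x\in B:\ell_j\le|\rho-t|<2\ell_j\}$, $j\ge1$. Only indices with $\ell_j\le\delta$ occur. For
each $j$, fix a grid of cubes of side $\ell_j$. We define $X_t'$ by imposing the two conditions in
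\eqref{eq:poinc} for every $j$ and every cube of the $j$-th grid that meets $A_j$.

The ball $B$ meets $\lesssim(\delta/\ell_j)^d$ cubes of the $j$-th grid. Each of them is selected
only for $t$ in an interval of length $\lesssim\ell_j$. The mean codimension is therefore
$\lesssim\sum_j(\delta/\ell_j)^{d-1}\lesssim k^{d-1}$.

For a selected cube $Q$, we have $|\rho-t|\le(\nu-1)\ell_j$ on $\kappa Q$. The cubes $\kappa Q$ of
one grid have bounded overlap, so \eqref{eq:poinc} gives
\[
\ell^{-2}\int_{A_j}\mu_t^\nu u^2\lesssim
4^je^{-\nu2^j}\int_{\{|\rho-t|\le(\nu-1)\ell_j\}}|\nabla u|^2
\le4^je^{-2^j}\int\mu_t|\nabla u|^2 .
\]
It remains to sum over $j$.
\end{proof}

The next lemma is the only place where $p$ enters the estimates.

\begin{lemma}[rational cut-off]\label{lem:rat}
For $t\in J$, there are Lipschitz functions $\chi=\chi_t$ on $\R^d$ and subspaces $X_t''\subset X$
of mean codimension $\lesssim p^{d-2}k$ with the following properties.
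\begin{enumerate}[(i)]
\item $\chi=1$ on $\Gamma_\tau$, and $\chi=0$ on $\Gamma_\sigma$ and outside $B$.
\item $|\chi-\ind|+\ell|\nabla\chi|\lesssim\mu_t^\nu$ almost everywhere in $\R^d$.
\item Call an element $T$ \emph{exceptional} if $h_T\le\ell$ and $|\rho-t|\le2\ell$ on $T$. If
$\phi\in X_t''$ and $T$ is not exceptional, then $(\chi\phi)|_T\in P_{p_T}(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: One profile for each vertex.} Let $F(s)=\min\{1,\max\{0,(t-s)/\ell\}\}$. We call a
vertex $z$ \emph{active} if
\[
h_z>\ell,\qquad|\rho(z)-t|\le2h_z,\qquad\omega_z\cap\{\rho<\delta\}\ne\emptyset .
\]
For inactive $z$, let $F_z$ be the constant $F(\rho(z))$. If, in addition, $h_z>\ell$, then either
$\rho=\delta$ on $\omega_z$ or $|\rho-t|>\ell$ on $\omega_z$. In both cases, $F(\rho)$ is constant
on $\omega_z$. Consequently, for inactive $z$,
\begin{equation}\label{eq:inactive}
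F(\rho)=F_z\text{ on }\omega_z,\qquad\text{or else}\qquad
h_z\le\ell\text{ and }|\rho-t|\le3\ell\text{ on }\omega_z .
\end{equation}
In the second case, $|F_z-F(\rho)|\le h_z/\ell$ on $\omega_z$.

For active $z$, put $t_-=\max\{0,t-3h_z\}$ and $t_+=\min\{\delta,t+3h_z\}$. Then
$\rho(\omega_z)\subset[t_-,t_+]$. Since $h_z\lesssim\delta$, we have
$h_z\lesssim|t_\pm-t|\le3h_z$. On $[t_-,t_+]$, define
\[
F_z=\frac{a_+^{n_z}}{a_+^{n_z}+a_-^{n_z}},\qquad a_\pm(s)=\frac{t_\pm-s}{t_\pm-t},\qquad
n_z=1+\lceil3\nu h_z/\ell\rceil\lesssim h_z/\ell .
\]
The denominator is at least $1$, and $F_z(t_-)=1$, $F_z(t_+)=0$. For $s\ge t$, we have $a_-\ge1$
and $0\le a_+\le e^{-(s-t)/(3h_z)}$. This gives $F_z\le a_+^{n_z}$ and
\[
|F_z'|=n_z\frac{(a_+a_-)^{n_z-1}|a_+'a_--a_+a_-'|}{(a_+^{n_z}+a_-^{n_z})^2}
\le n_za_+^{n_z-1}(|a_+'|+|a_-'|).
\]
For $s\le t$, the same holds for $1-F_z$, with $a_+$ and $a_-$ interchanged. Hence
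\begin{equation}\label{eq:active}
|F_z(s)-1_{\{s<t\}}|+\ell|F_z'(s)|\lesssim e^{-\nu|s-t|/\ell},\qquad s\in[t_-,t_+].
\end{equation}
The function $F$ satisfies this bound as well.

\emph{Step 2: Definition of $\chi$.} On $\Gamma$, let $\chi=\sum_z\lambda_zF_z(\rho)$. If
$x\in\omega_z$ and $\rho(x)\in\{0,\delta\}$, then $F_z(\rho(x))=F(\rho(x))$. For active $z$, this
holds because $\rho(x)$ is $t_-$ or $t_+$. For inactive $z$, it follows from \eqref{eq:inactive}
and $k>12$. Thus $\chi=1$ where $\rho=0$, and $\chi=0$ where $\rho=\delta$.

We estimate the terms of $\chi-F(\rho)=\sum_z\lambda_z(F_z(\rho)-F(\rho))$ by \eqref{eq:inactive},
\eqref{eq:active}, and $|\nabla\lambda_z|\lesssim1/h_z$. This yields
\[
|\chi-F(\rho)|+\ell|\nabla_\Gamma(\chi-F(\rho))|\lesssim\mu_t^\nu\qquad\text{on }\Gamma .
\]
So $\xi=\mu_t^{-\nu}(\chi-F(\rho))$ is bounded by a constant and has a Lipschitz constant
$\lesssim1/\ell$ on $\Gamma$. Extend $\xi$ to $\R^d$ with the same bounds. Then multiply it by a
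$1/\delta$-Lipschitz cut-off function that is $1$ on $\{\rho<\delta\}$ and $0$ outside $B$. This
does not change $\xi$ on $\Gamma$. Now $\chi=F(\rho)+\mu_t^\nu\xi$ extends $\chi$ to $\R^d$ and
satisfies (i) and (ii).

\emph{Step 3: Divisibility.} Let $T$ have an active vertex, and let $n_T=1+\sum n_z$, the sum
running over its active vertices. Let $q_T$ be the product of the denominators of the corresponding
functions $F_z(\rho)$. As $\rho|_T$ is affine, $q_T$ is a polynomial, positive on $T$, and both
$q_T$ and $q_T\chi$ belong to $P_{n_T}(T)$. We define $X_t''$ by the conditions
\[
\phi|_T\in q_T\,P_{p_T-n_T}(T)\qquad\text{for all $T$ with an active vertex.}
\]
They imply $(\chi\phi)|_T\in P_{p_T}(T)$. On an element without active vertices, $\chi$ is the
affine interpolant of $F(\rho)$. If it is not constant, then $h_T\le\ell$ by \eqref{eq:inactive},
and $\rho(T)$ meets $[t-\ell,t]$. Such an element is exceptional. This proves (iii).

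\emph{Step 4: Number of conditions.} The condition on $T$ has codimension at most
\[
\dim P_{p_T}(T)-\dim P_{p_T-n_T}(T)\le n_T(p+1)^{d-2}.
\]
So $X_t''$ has codimension $\lesssim p^{d-2}\sum_{z\text{ active}}h_z/\ell$. A vertex is active
only if $\omega_z\subset B$, and only for $t$ in an interval of length $4h_z$. The mean codimension
is therefore bounded by a constant times
\[
\frac{p^{d-2}}{\delta\ell}\sum_{\omega_z\subset B}h_z^2
\lesssim\frac{p^{d-2}}{\delta\ell}\,\delta^{3-d}\,|\Gamma\cap B|\lesssim p^{d-2}k .\qedhere
\]
\end{proof}

\begin{proposition}[discrete cut-off]\label{prop:cut}
Let $t\in J$, $\phi\in X_t:=X_t'\cap X_t''$, and $u=\widetilde K\phi$. There is
$v\in H^1(\R^d\setminus\Gamma)$ with bounded support such that $[v]\in X$, $[v]=\phi$ on
$\Gamma_\tau$, $[v]=0$ on $\Gamma_\sigma$, and
\begin{equation}\label{eq:cut}
\int\mu_t^{-1}|\nabla v-\ind\nabla u|^2\lesssim\int\mu_t|\nabla u|^2 .
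\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal S$ be the set of simplices $S$ for which $\widehat\omega_S$ contains an exceptional
element. For $S\in\mathcal S$, we have $h_S\lesssim\ell$ and $|\rho-t|\lesssim\ell$ on $U_S$. Thus
$\mu_t\simeq1$ on $U_S$, and $U_S\subset\{0<\rho<\delta\}$ if $k_0$ is large enough. Pick
$x_S\in S$, and apply Lemma~\ref{lem:lift} to $y=(\chi-\chi(x_S))u$. Since
$|\nabla\chi|\lesssim1/\ell$ and $|\chi-\chi(x_S)|\lesssim h_S/\ell\lesssim1$ on $U_S$, the resulting
function satisfies
\[
\|\nabla v_S\|_{L^2(U_S)}\lesssim\|\nabla u\|_{L^2(U_S)}+\ell^{-1}\|u\|_{L^2(U_S)} .
\]
Let $v=\chi u-\sum_{S\in\mathcal S}v_S$. By Lemma~\ref{lem:bubble} and Lemma~\ref{lem:rat}(iii),
\[
[v]=\sum_{S\notin\mathcal S}\B_S(\chi\phi)+\sum_{S\in\mathcal S}\chi(x_S)\B_S\phi\in X .
\]
On $\Gamma_\tau\cup\Gamma_\sigma$, we have $[v]=\chi\phi$, which gives the asserted values. Finally,
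\[
\nabla v-\ind\nabla u=(\chi-\ind)\nabla u+u\nabla\chi-\sum_{S\in\mathcal S}\nabla v_S .
\]
By Lemma~\ref{lem:rat}(i), (ii) and the bounded overlap of the $U_S$, the left-hand side of
\eqref{eq:cut} is $\lesssim\int_B\mu_t^{2\nu-1}(|\nabla u|^2+\ell^{-2}u^2)$. As $2\nu-1\ge\nu\ge1$,
Lemma~\ref{lem:poinc} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fun}]
For $k<k_0$, take $Z_k=Z$ and $\widetilde\phi=\phi$. Let $k\ge k_0$. The codimension of $X_t$ is
bounded by a step function $m(t)$ with mean $\overline m\lesssim k^{d-1}+p^{d-2}k$.

\emph{Step 1: A Caccioppoli inequality.} With $\Theta(s)=1/(1+e^s)$, define inner products on $Z$ by
\[
E_t(\phi,\psi)=\int\Theta\Big(\frac{\rho-t}\ell\Big)\nabla\widetilde K\phi\cdot\nabla\widetilde K\psi .
\]
We have $\Theta(s)\simeq1_{\{s<0\}}+e^{-|s|}$ and $-\Theta'(s)\ge e^{-|s|}/4$. For $\phi\in Z$ and
$u=\widetilde K\phi$, this means
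\begin{equation}\label{eq:E}
E_t(\phi,\phi)\simeq\int(\ind+\mu_t)|\nabla u|^2,\qquad
\ell\,\partial_tE_t(\phi,\phi)\ge\frac14\int\mu_t|\nabla u|^2 .
\end{equation}
Let $\phi\in Z\cap X_t$, and take $v$ from Proposition~\ref{prop:cut}. By \eqref{eq:green} and the
definition of $Z$, we have $\int\nabla u\cdot\nabla v=0$. The Cauchy--Schwarz inequality and
\eqref{eq:cut} give
\[
\int\ind|\nabla u|^2=\int(\ind\nabla u-\nabla v)\cdot\nabla u\lesssim\int\mu_t|\nabla u|^2 .
\]
Hence there is a constant $C_1$ with
\begin{equation}\label{eq:cacc}
E_t(\phi,\phi)\le C_1\ell\,\partial_tE_t(\phi,\phi)\qquad\text{for all }\phi\in Z\cap X_t .
\end{equation}

\emph{Step 2: Determinants (cf.~\cite{LW,HMP}).} Choose $t_0\in[\delta/4,\delta/2]$ with
$m(t_0)\le2\overline m$. Put $t_1=3\delta/4$ and $n=\lfloor4\overline m\rfloor+1$. If $\dim Z<n$,
we take $Z_k=\{0\}$. Otherwise, let $\alpha_1\ge\alpha_2\ge\dots>0$ be the eigenvalues of $E_{t_0}$
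with respect to $\skp{W\cdot,\cdot}$ on $Z$, with orthonormal eigenfunctions $\phi_i$. Let
$\mathbf E(t)=(E_t(\phi_i,\phi_j))_{i,j\le n}$. Then $\det\mathbf E(t_0)\ge\alpha_n^n$, and
$\det\mathbf E(t_1)\le1$ because $\Theta\le1$.

The trace of $\mathbf E^{-1}\mathbf E'$ is the sum of $\partial_tE_t(\phi,\phi)$ over any
$E_t$-orthonormal basis of ${\rm span}\{\phi_1,\dots,\phi_n\}$. All terms are nonnegative, and the
basis can be chosen with at least $n-m(t)$ members in $X_t$. So \eqref{eq:cacc} yields
\[
\frac d{dt}\log\det\mathbf E(t)={\rm tr}(\mathbf E^{-1}\mathbf E')\ge\frac{n-m(t)}{C_1\ell}.
\]
Since $\int_{t_0}^{t_1}(n-m(t))\,dt\ge n\delta/4-\overline m\delta/2\ge n\delta/8$, integration gives
$\alpha_n\le e^{-k/(8C_1)}$.

\emph{Step 3: Conclusion.} The space $Z_k={\rm span}\{\phi_i:i\ge n\}\cap X_{t_0}$ has codimension
at most $6\overline m$ in $Z$. For $\phi\in Z_k$, take $v$ from Proposition~\ref{prop:cut} with
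$t=t_0$, and put $\widetilde\phi=[v]$. By \eqref{eq:min}, \eqref{eq:cut}, and \eqref{eq:E},
\[
|\widetilde\phi|_W^2\le\int|\nabla v|^2\lesssim E_{t_0}(\phi,\phi)\le e^{-k/(8C_1)}|\phi|_W^2 .\qedhere
\]
\end{proof}

\begin{remark}
If $\max_Th_T\le c_0\dist(\Gamma_\tau,\Gamma_\sigma)/k$, then no vertex is active. The codimension
in Theorem~\ref{th:fun} is then $\lesssim k^{d-1}$ for all degrees, also for $d=3$.
\end{remark}

\section{$\HH$-matrix approximation}\label{sec:mat}

We first treat one block. Only \eqref{eq:basis} is needed to pass from functions to vectors, so
that no power of $N$ or $p$ is lost.

\begin{theorem}\label{th:block}
There are $C,b>0$, depending only on $\Omega$, $\gamma$, and $\eta$, such that for every
$\eta$-admissible pair $(\tau,\sigma)$ and every $r\in\N$, there is a matrix
$\mathbf R_{\tau\sigma}$ of rank at most $r$ with
\[
\|\G|_{\tau\times\sigma}-\mathbf R_{\tau\sigma}\|_2\le Ce^{-b\Lambda(r,p)}
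\|\G|_{\tau\times\tau}\|_2^{1/2}\|\G|_{\sigma\times\sigma}\|_2^{1/2}
\le Ce^{-b\Lambda(r,p)}\|\G\|_2 .
\]
\end{theorem}

\begin{proof}
By symmetry, we may assume $\diam\Gamma_\tau\le\diam\Gamma_\sigma$. We regard $\R^\tau$ and
$\R^\sigma$ as subspaces of $\R^N$. For $\mathbf f\perp\mathbf e$, let $\phi_{\mathbf f}\in X$ have
the coefficient vector $\G\mathbf f$. By \eqref{eq:G}, it has mean zero, and
\[
\textstyle\skp{W\phi_{\mathbf f},\sum_jx_j\psi_j}=\mathbf f^T\mathbf x\quad
\text{for all }\mathbf x\in\R^N,\qquad|\phi_{\mathbf f}|_W^2=\mathbf f^T\G\mathbf f .
\]
If also $\mathbf f\in\R^\sigma$, then $\phi_{\mathbf f}\in Z$ by \eqref{eq:basis}. For $k\in\N$, put
\[
Y_\tau=\{\mathbf g\in\R^\tau:\mathbf g\perp\mathbf e\},\qquad
Y_\sigma=\{\mathbf f\in\R^\sigma:\mathbf f\perp\mathbf e,\ \phi_{\mathbf f}\in Z_k\}.
\]
Let $\mathbf g\in Y_\tau$ and $\mathbf f\in Y_\sigma$, and let $\widetilde\phi$ be the function that
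Theorem~\ref{th:fun} assigns to $\phi_{\mathbf f}$. By \eqref{eq:basis}, the coefficients of
$\widetilde\phi$ and $\phi_{\mathbf f}$ agree on $\tau$. Therefore
\[
|\mathbf g^T\G\mathbf f|=|\skp{W\phi_{\mathbf g},\widetilde\phi}|\lesssim
e^{-ck}(\mathbf g^T\G\mathbf g)^{1/2}(\mathbf f^T\G\mathbf f)^{1/2}.
\]
With the orthogonal projections $\mathbf P_\tau$, $\mathbf P_\sigma$ onto $Y_\tau$, $Y_\sigma$, let
$\mathbf R_{\tau\sigma}=\G|_{\tau\times\sigma}-\mathbf P_\tau\G|_{\tau\times\sigma}\mathbf P_\sigma$.
Its rank is at most the sum of the two codimensions, hence at most $C_2(k^{d-1}+p^{d-2}k)$ with a
constant $C_2\ge1$. Moreover,
\[
\|\G|_{\tau\times\sigma}-\mathbf R_{\tau\sigma}\|_2\lesssim
e^{-ck}\|\G|_{\tau\times\tau}\|_2^{1/2}\|\G|_{\sigma\times\sigma}\|_2^{1/2}.
\]
As $\G$ is positive semidefinite, this also holds for $k=0$ with $\mathbf R_{\tau\sigma}=0$. For
$k=\lfloor\Lambda(r,p)/(2C_2)\rfloor$, the rank is at most $r$, and the claim follows with
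$b=c/(2C_2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\G_\HH$ equal $\mathbf R_{\tau\sigma}$ on the blocks in $P_{\rm far}$ and $\G$ elsewhere. We sum
the block errors in the usual way \cite{Hac}. The root occurs in no admissible pair, and each index
lies in at most $\dpt(\TI)$ other clusters. With $\varepsilon=Ce^{-b\Lambda(r,p)}\|\G\|_2$, the
Cauchy--Schwarz inequality gives
\[
|\mathbf y^T(\G-\G_\HH)\mathbf x|\le\varepsilon\sum_{(\tau,\sigma)\in P_{\rm far}}
\|\mathbf y|_\tau\|_2\|\mathbf x|_\sigma\|_2
\le\varepsilon\,C_{\rm sp}\dpt(\TI)\|\mathbf y\|_2\|\mathbf x\|_2 .\qedhere
\]
\end{proof}

\section{Stabilized Galerkin discretization}\label{sec:stab}

The constraint can be replaced by a rank-one term, which leads to the positive definite matrix
$\mathbf W^{\rm st}=\mathbf W+\alpha\mathbf B\mathbf B^T$ with $\alpha>0$.

\begin{corollary}
With the assumptions and constants of Theorem~\ref{th:main}, there is, for all $\alpha>0$ and
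$r\in\N$, a matrix $\G_\HH^{\rm st}$ of blockwise rank $r+1$ with
\[
\|(\mathbf W^{\rm st})^{-1}-\G_\HH^{\rm st}\|_2\le
C\,C_{\rm sp}\dpt(\TI)\,e^{-b\Lambda(r,p)}\|(\mathbf W^{\rm st})^{-1}\|_2 .
\]
\end{corollary}

\begin{proof}
From \eqref{eq:G}, we get
$(\mathbf W^{\rm st})^{-1}=\G+\alpha^{-1}|\Gamma|^{-2}\mathbf e\mathbf e^T$. Both terms are positive
semidefinite, so that $\|\G\|_2\le\|(\mathbf W^{\rm st})^{-1}\|_2$. Add the second term to $\G_\HH$.
\end{proof}

\section{Sharpness of the exponent}\label{sec:low}

For $d=2$, and for $d=3$ with $r\ge p^2$, Theorem~\ref{th:block} gives the rate
$\exp(-br^{1/(d-1)})$. We show that a larger exponent is impossible, for every $\Gamma$ and every
degree. We write $s_j$ for the $j$-th singular value. In this section, hidden constants are
independent of $r$ and $h$, but may depend on $p$ and on the bases.

\begin{proposition}
Fix $p$ and $\eta$. Consider quasiuniform meshes of width $h\to0$, and bases that satisfy
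\eqref{eq:stable} and have supports of diameter $O(h)$. There is $b'=b'(\eta,d)$ such that, for
each $r\in\N$ and all sufficiently small $h$, some $\eta$-admissible pair satisfies
\[
s_{r+1}(\G|_{\tau\times\sigma})\gtrsim\exp(-b'r^{1/(d-1)})\,\|\G\|_2 .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: A flat kernel.} Identify the affine hull of a face of $\Gamma$ with $\R$ or
$\mathbb C$, with the origin in the interior of the face. Let $\Delta$ be a ball around $1/2$ of
radius at most $1/4$, and let $\Delta^*=\{1/\overline w:w\in\Delta\}$. We choose the radius so small
that $\diam\Delta<\eta\dist(\Delta,\Delta^*)$. Let $V_1:L^2(\Delta^*)\to L^2(\Delta)$ have the kernel
$\Phi(x-y)$, where $\Phi$ is the fundamental solution of the Laplacian. For $x,w\in\Delta$, and with
$a_i=4^{-i}\binom{2i}i\ge1/(2i+1)$,
\begin{align*}
2\pi\Phi(x-1/w)&=\log w+\textstyle\sum_{i\ge1}(xw)^i/i&&(d=2),\\
4\pi\Phi(x-1/\overline w)&=|w|\textstyle\sum_{i,j\ge0}a_ia_j(x\overline w)^i(\overline xw)^j&&(d=3).
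\end{align*}
Up to a boundedly invertible factor and a term of rank at most one, $V_1$ is thus the operator on
$L^2(\Delta)$ with the quadratic form $Q(f)=\sum_mc_m|\int_\Delta f\overline m|^2$. Here $m$ runs
through the monomials $x^i$ or $x^i\overline x^j$, and $c_m\ge(2n+1)^{-2}$ if $\deg m\le n$.

Let $f=\sum_mf_mm$ have degree at most $n$. An expansion in Legendre polynomials on a cube in
$\Delta$ shows $\sum_m|f_m|^2\le C_3^{n+1}\|f\|_{L^2(\Delta)}^2$ with $C_3=C_3(\Delta)$. Hence
\[
\|f\|_{L^2(\Delta)}^2=\sum_m\overline{f_m}\int_\Delta f\overline m
\le(2n+1)\,C_3^{(n+1)/2}\|f\|_{L^2(\Delta)}\,Q(f)^{1/2}.
\]
These polynomials form a space of dimension at least $n^{d-1}/2$. The min-max principle gives
$s_j(V_1)\gtrsim\exp(-b_0j^{1/(d-1)})$ with $b_0=b_0(\eta,d)$.

\emph{Step 2: The continuous inverse.} Let $\mathcal N$ be the inverse of $W$ on functions with mean
zero. Let $V$, $K$, $K'$ be the simple-layer, double-layer, and adjoint double-layer operators. The
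identities $VW=\frac14-K^2$, $WK=K'W$, and $K1=-\frac12$ (see \cite[Ch.~6]{Ste}) imply
\[
\skp{g,\mathcal Nf}=4\skp{g,Vf}+4\skp{K'g,\mathcal NK'f}
\]
for $f,g\in L^2(\Gamma)$ with mean zero. Let $f$ and $g$ be supported in $\varepsilon\Delta^*$ and
$\varepsilon\Delta$, with small $\varepsilon$. Then $K'f$ vanishes on the chosen face. On the rest of
$\Gamma$, it is $O(\varepsilon\|f\|_{L^1})$, because $f$ has mean zero. The same holds for $g$, so
that the last term is $O(\varepsilon^2\|f\|_{L^2}\|g\|_{L^2})$.

Let $\mathcal N_\varepsilon$ be the compression of $\mathcal N$ to these two spaces of functions
with mean zero. Scaling yields
\[
s_{r+1}(\mathcal N_\varepsilon)\ge4\varepsilon\,s_{r+3}(V_1)-O(\varepsilon^2).
\]
We choose $\varepsilon=c_1\exp(-b_0(r+3)^{1/(d-1)})$ with a small constant $c_1$. Then
$s_{r+1}(\mathcal N_\varepsilon)\gtrsim\varepsilon^2\gtrsim\exp(-8b_0r^{1/(d-1)})$.

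\emph{Step 3: Discretization.} Let $\tau$ and $\sigma$ collect the basis functions whose supports
meet $\varepsilon\Delta$ and $\varepsilon\Delta^*$, respectively. For small $h$, this pair is
$\eta$-admissible. The Galerkin solution operators $\mathcal N_h$ converge to $\mathcal N$ in the
operator norm of $L^2(\Gamma)$, since $L^2(\Gamma)$ is compactly embedded in $H^{-1/2}(\Gamma)$.
For small $h$, the lower bound of Step~2 therefore holds for the compression of $\mathcal N_h$.

With $\mathbf f=(\skp{f,\psi_j})_j\in\R^\sigma$ and $\mathbf g=(\skp{g,\psi_j})_j\in\R^\tau$, we have
$\skp{g,\mathcal N_hf}=\mathbf g^T\G\mathbf f$. By \eqref{eq:stable}, the maps $f\mapsto\mathbf f$
and $g\mapsto\mathbf g$ have norm $\lesssim h^{(d-1)/2}$. Thus
$h^{d-1}s_{r+1}(\G|_{\tau\times\sigma})\gtrsim\exp(-8b_0r^{1/(d-1)})$. Finally,
$\|\G\|_2\lesssim h^{1-d}$ by Remark~\ref{rem:comp}.
\end{proof}

\begin{thebibliography}{FMP17}

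\bibitem[AFM22]{AFM} N.~Angleitner, M.~Faustmann, and J.~M. Melenk, \emph{Exponential meshes and
$\HH$-matrices}, arXiv:2203.09925 (2022).

\bibitem[BH03]{BH} M.~Bebendorf and W.~Hackbusch, \emph{Existence of $\HH$-matrix approximants to
the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients}, Numer. Math. \textbf{95}
(2003), 1--28.

\bibitem[B\"or10]{Boe} S.~B\"orm, \emph{Approximation of solution operators of elliptic partial
differential equations by $\HH$- and $\HH^2$-matrices}, Numer. Math. \textbf{115} (2010), 165--193.

\bibitem[BT17]{BT} B.~Beckermann and A.~Townsend, \emph{On the singular values of matrices with
displacement structure}, SIAM J. Matrix Anal. Appl. \textbf{38} (2017), 1227--1248.

\bibitem[FMP15]{FMP15} M.~Faustmann, J.~M. Melenk, and D.~Praetorius, \emph{$\HH$-matrix
approximability of the inverses of FEM matrices}, Numer. Math. \textbf{131} (2015), 615--642.

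\bibitem[FMP16]{FMP16} M.~Faustmann, J.~M. Melenk, and D.~Praetorius, \emph{Existence of
$\HH$-matrix approximants to the inverses of BEM matrices: the simple-layer operator}, Math. Comp.
\textbf{85} (2016), 119--152.

\bibitem[FMP17]{FMP17} M.~Faustmann, J.~M. Melenk, and D.~Praetorius, \emph{Existence of
$\HH$-matrix approximants to the inverse of BEM matrices: the hyper-singular integral operator},
IMA J. Numer. Anal. \textbf{37} (2017), 1211--1244; arXiv:1503.01943.

\bibitem[FW16]{FW} R.~S. Falk and R.~Winther, \emph{The bubble transform: a new tool for analysis of
finite element methods}, Found. Comput. Math. \textbf{16} (2016), 297--328.

\bibitem[Hac15]{Hac} W.~Hackbusch, \emph{Hierarchical matrices: algorithms and analysis}, Springer,
2015.

\bibitem[HK00]{HK} P.~Haj{\l}asz and P.~Koskela, \emph{Sobolev met Poincar\'e}, Mem. Amer. Math.
Soc. \textbf{145} (2000), no.~688.

\bibitem[HMP26]{HMP} M.~Hauck, C.~Ma, and D.~Peterseim, \emph{Local approximation of $A$-harmonic
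functions and the super-localization conjecture}, arXiv:2610.25230 (2026).

\bibitem[Jin26]{Jin} K.~Jin, \emph{Local approximation widths for elliptic equations with measurable
coefficients}, manuscript (2026), as cited in \cite{HMP}.

\bibitem[LW00]{LW} P.~Li and J.~Wang, \emph{Counting dimensions of $L$-harmonic functions}, Ann. of
Math. (2) \textbf{152} (2000), 645--658.

\bibitem[LZ26]{LZ} S.~Li and W.~Zheng, \emph{Owner-selected bubble transforms and coefficient-robust
Schwarz preconditioners for variable-degree $hp$ finite elements}, arXiv:2606.03141 (2026).

\bibitem[Ma26]{Ma} C.~Ma, \emph{A unified framework for multiscale spectral generalized FEMs and
low-rank approximations to multiscale PDEs}, Found. Comput. Math. \textbf{26} (2026), 1699--1758.

\bibitem[SS11]{SS} S.~A. Sauter and Ch.~Schwab, \emph{Boundary element methods}, Springer, 2011.

\bibitem[Ste08]{Ste} O.~Steinbach, \emph{Numerical approximation methods for elliptic boundary value
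problems}, Springer, 2008.

\end{thebibliography}
\end{document}
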